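# Polynomial Iteration Lower Bounds for Long-Step Path Following on Gaussian Semidefinite Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

On random semidefinite programs (SDPs), primal-dual interior-point methods appear to need a number of iterations that hardly depends on the dimension. We prove that, for a broad class of methods, this number grows at least as a power of the dimension.

The programs have order $n$, identity cost matrix, and $m$ independent Gaussian constraint matrices, with $n^{1/3}\le m\le n$. The methods have feasible iterates, use equal primal and dual steplengths, and keep the eigenvalues of $XZ$ within a factor $n^{o(1)}$ of their mean along each step. They may use any Monteiro–Zhang direction, including the $XZ+ZX$, $XZ$ and Nesterov–Todd directions.

Suppose that the centering parameters are at least a constant $\sigma_0>0$. Then, with probability tending to one, every run that reduces the relative duality gap from $1$ to $n^{-1/4}$ has at least $n^{-\epsilon}(n/m)^{1/4}(m^3/n)^{\sigma_0/20}$ steps, for any fixed $\epsilon>0$. The exponent is $1/6-\epsilon$ when $m=n^{1/3}$ and $\sigma_0/10-\epsilon$ when $m=n$.

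## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}AB$. Given $A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, put $A(y)=\sum_i y_iA_i$. We study the primal-dual pair

$$
\min\{\operatorname{tr}X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad
\max\{b^Ty:\ Z=I-A(y)\succeq0\}. \tag{1}
$$

A *GOE matrix* is a centered Gaussian element $G$ of $\mathcal S^n$ such that $G\bullet N$ has variance $2(N\bullet N)/n$ for every $N\in\mathcal S^n$. We let $n\to\infty$ under two standing assumptions.

**Assumption 1.** The $A_i$ are independent GOE matrices, and $n^{1/3}\le m\le n$.

**Assumption 2.** Either $b$ is deterministic and nonzero, or $b_i=A_i\bullet X^0$ for a deterministic $X^0\succ0$ whose condition number is bounded independently of $n$.

When $X^0=I$, the pair $X=Z=I$ lies on the central path, the curve of feasible points with $XZ=\mu I$. Any SDP with a given central point takes this form after a congruence and a scaling. The only remaining datum is the span of the $A_i$, which Assumption 1 makes uniformly distributed.

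The worst-case iteration bounds for primal-dual path following contain a factor $\sqrt n$ or more, which is rarely visible in computation. Alizadeh, Haeberly and Overton [AHO96] tested three methods on random problems with $m=n$. Their $XZ+ZX$ predictor-corrector code averaged 10.2, 10.5 and 10.4 iterations for $n=20,40,80$. It is natural to conjecture that long-step methods need a bounded, or polylogarithmic, number of iterations per digit on random problems. We show that this is false for (1) and the class of methods defined in Section 2.

For linear programming (LP), Mizuno, Todd and Ye [MTY93] predicted logarithmic growth for wide-neighborhood methods from a nonrigorous probabilistic assumption. The rigorous analysis in [AJPY99] of a model of Todd [Tod91] gives a polynomial upper bound. Lower bounds for long-step methods were proved by Todd and Ye [TY96] and by Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18], on specially constructed instances. Dunagan, Spielman and Teng [DST03] asked whether polynomial lower bounds can hold for well-conditioned LPs. Rank and stability of the solutions of random SDPs are studied in the recent preprint [Pre27].

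We know of no earlier polynomial lower bound for long-step methods that holds for almost all instances of a Gaussian model. Our mechanism is related to that of Deza, Nematollahi and Terlaky [DNT08], who add redundant inequalities to press an LP central path against the boundary. In a random SDP, the bulk of the spectrum of $Z$ has this effect by itself.

Section 2 defines the methods and states the lower bound. Section 3 contains all the probabilistic estimates. Section 4 analyzes one step near the boundary, and Section 5 proves a quantitative nondegeneracy property. These are combined in Section 6. The standard results that we use about Gaussian matrices are stated in the Appendix.

As to notation, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $|\cdot|$ is the Euclidean norm. Eigenvalues $\lambda_i$ are in decreasing order. For an orthogonal projector $P$ we write $P^\perp=I-P$.

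## 2 The Class of Methods and the Lower Bound

For $0<\gamma<1$, let $\mathcal N(\gamma)$ be the set of feasible $(X,y,Z)$ with $X,Z\succ0$ and

$$
\gamma\mu\le\lambda_i(XZ)\le\mu/\gamma\quad(1\le i\le n),\qquad \mu=X\bullet Z/n. \tag{2}
$$

A *Monteiro–Zhang direction* [Zha98, MZ98] with centering parameter $\sigma\in[0,1]$ is a triple $(\Delta X,\Delta y,\Delta Z)$ that preserves the linear constraints and satisfies

$$
\Theta Y\Theta^{-1}+(\Theta Y\Theta^{-1})^T=0,\qquad Y=\Delta X\,Z+X\,\Delta Z+XZ-\sigma\mu I, \tag{3}
$$

for some nonsingular $\Theta$. The choices $\Theta=I$ and $\Theta=Z^{1/2}$ give the $XZ+ZX$ and $XZ$ directions discussed in [AHO96]. Any $\Theta$ with $\Theta X\Theta^T=\Theta^{-T}Z\Theta^{-1}$ gives the Nesterov–Todd (NT) direction [NT98].

**Definition 1.** A *run* in $\mathcal N(\gamma)$ is a sequence $(X_k,y_k,Z_k)$, $0\le k\le K$, with the following properties. Each point arises from its predecessor by a step of length $\alpha_k\in(0,1]$ along a Monteiro–Zhang direction with parameter $\sigma_k$. The segments joining consecutive points lie in $\mathcal N(\gamma)$.

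The starting point and the choices of $\Theta_k,\sigma_k,\alpha_k$ may depend on the data in any way. Taking the trace in (3) and using $\Delta X\bullet\Delta Z=0$ gives

$$
\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\mu_k. \tag{4}
$$

Fix $\sigma_0\in(0,1)$. We consider two conditions on a run.

* **(C1)** $\sigma_k\ge\sigma_0$ for all $k$.
* **(C2)** $\mu_{k+1}\ge\sigma_0\mu_k$ for all $k$, and at least one of any two consecutive steps has length one.

Condition (C1) is the usual one for long-step methods. Condition (C2) includes predictor-corrector schemes whose affine steps have length at most $1-\sigma_0$ and are followed by full centering steps. The *relative gap* is $X\bullet Z$ divided by the optimal value.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\sigma_0\in(0,1)$ and $\epsilon>0$, and let $\gamma=\gamma(n)\ge n^{-o(1)}$. With probability tending to one, every run in $\mathcal N(\gamma)$ that satisfies (C1) or (C2), starts with relative gap at least $1$, and ends with relative gap at most $n^{-1/4}$ has*

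$$
K\ \ge\ n^{-\epsilon}\Big(\frac nm\Big)^{1/4}\Big(\frac{m^3}{n}\Big)^{\theta/20} \tag{5}
$$

*steps. Here $\theta=\sigma_0$ under (C1), and $\theta=1$ under (C2).*

Under (C2) the bound is $n^{-\epsilon}(n^2/m)^{1/10}$. For the long-step NT method with $\sigma_k\ge1/4$, the upper inequality in (2) need not be imposed.

**Corollary 1.** *Let Assumption 1 hold, let $b_i=\operatorname{tr}A_i$, and fix $\sigma_0\in[1/4,1)$, $\gamma\in(0,1)$ and $\epsilon>0$. Start at $X=Z=I$ and take NT steps with $\sigma_k\in[\sigma_0,1]$ and $\alpha_k\in(0,1]$, keeping $\lambda_n(XZ)\ge\gamma\mu$ along each step. With probability tending to one, the number of steps needed to reach relative gap $n^{-1/4}$ satisfies (5) with $\theta=\sigma_0$.*

**Proof:** In the NT scaling, $X=Z=V$ and $\Delta X+\Delta Z=\sigma\mu V^{-1}-V$. Suppose that $\lambda_1(V^2)\le\Gamma\mu$, with $\Gamma\ge8/\gamma$. For positive definite matrices, $\lambda_1(XZ)\le\|(X+Z)/2\|^2$ [BK90]. At steplength $\alpha$, the ratio $\lambda_1(XZ)/\mu$ is therefore at most

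$$
\frac{(1-3\alpha/4)\Gamma+2\alpha/\gamma}{1-\alpha+\alpha\sigma}.
$$

If $\sigma\ge1/2$, this is at most $\Gamma$. Otherwise it is at most $\Gamma+8\alpha/\gamma$, while $\log\mu$ falls by at least $\alpha/2$.

The optimal value is $(1/2+o(1))|b|$, as shown in Section 3, so the initial relative gap is $O(n)$. Hence $\lambda_1(XZ)/\mu=O(\log n)$ until termination. Theorem 1 now applies with $\gamma$ replaced by $c/\log n$ for a constant $c>0$. □

The informal reason for Theorem 1 is as follows. The semicircle density vanishes at its edge, so the bulk eigenvalues of $Z$ contribute only about $2n$ to $\operatorname{tr}Z^{-1}$, even at the boundary. Once $\mu$ is small, the trace of $X$ must therefore be carried by a few eigenvectors on which $Z$ is very small. The curvature of the boundary then makes every dual step short. Meanwhile the point at which the steps aim keeps moving along the boundary as $\mu$ decreases.

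## 3 The Spectrum of the Dual Slack Matrix

Multiplying $b$ and every $X_k$ by one positive number maps runs to runs. We may thus normalize $b=ne$, with $|e|=1$. Put

$$
B=A(e),\qquad v'=v-(e^Tv)e,\qquad \phi(y)=|y'|/|y|.
$$

We may assume $\epsilon\le1/20$. Define

$$
\delta=\Big(\frac m{n^2}\Big)^{2/5},\quad r=n\delta^{3/2},\quad \chi=\sqrt{\frac mn},\quad t=n^{-\epsilon/6},\quad \delta_1=t^{-1/4}\delta. \tag{6}
$$

Then $n^{-2/3}\le\delta\le n^{-2/5}$, $1\le r\le n^{2/5}$, and $\chi=\sqrt{\delta r}=\sqrt n\,\delta^{5/4}\le1$.

We write $f\lesssim g$ for $f\le n^{o(1)}g$, and $f=\tilde O(g)$ for $|f|\lesssim g$. The factor $n^{o(1)}$ is deterministic and is uniform over all vectors, matrices and runs. It absorbs powers of $1/\gamma$. A term $t^cf$ with fixed $c>0$ on the right of an estimate for $f\ge0$ can be dropped.

Lemmas 1–3 hold simultaneously with probability tending to one, and all later arguments are deterministic on this event. All nets below have mesh $n^{-20}$ and $n^{O(m)}$ points. The crude bound $\|A(v)\|_F\le n^2|v|$, which also holds with probability tending to one, extends the estimates from the nets to all points.

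Let $x_1\ge\dots\ge x_n$ be the quantiles of the semicircle law on $[-2,2]$. Thus $2-x_i$ is of order $(i/n)^{2/3}$.

**Lemma 1.** *For every unit vector $u$,*

$$
\lambda_i(A(u))=x_i+\tilde O(\delta)+\xi_i,\qquad\text{where}\quad \sum_i\xi_i^2\lesssim\chi^2|u'|^2. \tag{7}
$$

*In particular, $\lambda_1(B)=2+\tilde O(\delta)$, and $\|A(v)\|\lesssim|v|$ for all $v$.*

**Proof:** We first remove the dependence between $b$ and the $A_i$. If $b$ is deterministic, put $\tilde A_i=A_i$. Otherwise let $\hat X=X^0/\|X^0\|_F$ and put

$$
\tilde A_i=A_i+(g_i-A_i\bullet\hat X)\hat X,
$$

where the $g_i$ are new independent centered Gaussians of variance $2/n$. The $\tilde A_i$ are independent GOE matrices, independent of $b$, and

$$
\|A(v)-\tilde A(v)\|\lesssim\chi\|\hat X\||v|\lesssim\delta^{5/4}|v|.
$$

It suffices to prove (7) for $\tilde A$, conditionally on $b$.

Write $u=e\cos\psi+w\sin\psi$, with $w\perp e$ a unit vector, and let $\psi$ range over a grid. For an independent GOE matrix $G$, the matrix $\tilde A(e)\cos\psi+G\sin\psi$ is GOE. Apply rigidity (G1), Markov's inequality and a union bound over the grid. With probability tending to one, $\tilde A(e)$ is such that, for every $\psi$ in the grid, this matrix has eigenvalues $x_i+\tilde O(\delta)$ for a set of $G$ of measure at least $1/2$.

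By (G2), for every $w$ in a net, $\tilde A(w)$ is within Frobenius distance $\tilde O(\chi)$ of each of these sets. The Hoffman–Wielandt inequality gives (7). □

Let $y\ne0$ be dual feasible, with slack $Z$. Call $\zeta$ *admissible* for $y$ if

$$
\max\{\delta,\ \delta^{5/7}\phi(y)^{4/7}\}\le\zeta\le\delta^{5/7}. \tag{8}
$$

For such a pair, let $R=(Z+\zeta I)^{-1}$, and let $P$ be the spectral projector of $Z$ for $[0,\zeta]$.

**Lemma 2.** *For every admissible pair $(y,\zeta)$,*

$$
|y|\le\tfrac12+\tilde O(\zeta),\qquad \#\{i:\lambda_i(Z)\le s\}\lesssim ns^{3/2}\quad(s\ge\zeta), \tag{9}
$$

$$
\operatorname{rank}P\lesssim n\zeta^{3/2},\qquad \operatorname{tr}R\lesssim n,\qquad \|R\|_F\lesssim\sqrt n\,\zeta^{-1/4}, \tag{10}
$$

$$
\operatorname{tr}R=2n+\tilde O(n\sqrt t)\quad\text{if }|y|=\tfrac12+\tilde O(t^3). \tag{11}
$$

*For every unit vector $v\perp y$, there are symmetric $G,E$ with*

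$$
A(v)=G+E,\qquad \|R^{1/2}GR^{1/2}\|\lesssim\zeta^{-1/2},\qquad \|E\|_F\lesssim\chi. \tag{12}
$$

*For such $v$, and every $M=PMP\succeq0$,*

$$
\|R^{1/2}A(v)R^{1/2}\|_F\lesssim\sqrt n,\quad \|PA(v)R^{1/2}\|_F\lesssim\sqrt n\,\zeta^{3/4},\quad |A(v)\bullet R|\lesssim n\zeta, \tag{13}
$$

$$
|A(v)\bullet M|\lesssim\chi\|M\|_F+\sqrt\zeta\operatorname{tr}M. \tag{14}
$$

**Proof:** Apply Lemma 1 to $u=y/|y|$. By (8), $\sum\xi_i^2\lesssim n\zeta^{7/2}$. Some $i\le\lceil n\zeta^{3/2}\rceil$ therefore has $|\xi_i|\lesssim\zeta$. Hence $\lambda_1(A(u))\ge2-\tilde O(\zeta)$, which bounds $|y|$.

An eigenvalue of $Z$ below $s\le1$ corresponds to an index with $\lambda_i(A(u))\ge2-\tilde O(s)$. For this index, either $x_i\ge2-\tilde O(s)$ or $|\xi_i|>s$. Each alternative holds for $\tilde O(ns^{3/2})$ indices. This proves (9), and summation over dyadic intervals gives (10).

For (11), replace the function $1/z$ by $1/\max(z,t)$. By (9), this changes $\operatorname{tr}R$ by $\tilde O(n\sqrt t)$. The new function is $t^{-2}$-Lipschitz, and the eigenvalues of $Z+\zeta I$ differ from $1-x_i/2$ by $\tilde O(t^3)$ on average. The integral of $(1-x/2)^{-1}$ against the semicircle law is $2$, and truncation changes it by $O(\sqrt t)$. This proves (11).

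For fixed $v\perp y$, the matrix $A(v)$ is GOE and independent of $A(y)$. Given $R\succ0$, (G3) and Markov's inequality show that, with probability at least $1/2$, a GOE matrix $G$ satisfies

$$
\|R^{1/2}GR^{1/2}\|\lesssim\sqrt{\frac{\|R\|\operatorname{tr}R}{n}},\qquad
\|R^{1/2}GR^{1/2}\|_F\lesssim\frac{\operatorname{tr}R}{\sqrt n},\qquad
|G\bullet R|\lesssim\frac{\|R\|_F}{\sqrt n}.
$$

Apply (G2) on a net of triples $(y,v,\zeta)$ with $|y|\le1$ and $v\perp y$, at those points where $Z+\zeta I\succeq\zeta I/2$. It gives $A(v)=G+E$, with $G$ as above and $\|E\|_F\lesssim\chi$. Now (12)–(14) follow from (10), $\chi\le\sqrt n\,\zeta^{5/4}$, and $PR^{-1}P\preceq2\zeta P$. □

The point $e/\lambda_1(B)$ is dual feasible. Together with (9), this shows that the optimal value is $(1/2+o(1))n$.

Define

$$
S=(\lambda_1(B)+\delta_1)I-B.
$$

Up to the factor $\lambda_1(B)$, this is $Z+\zeta I$ for the admissible pair $y=e/\lambda_1(B)$, $\zeta=\delta_1/\lambda_1(B)$. Hence $S$ has $\tilde O(ns^{3/2})$ eigenvalues below $s$, and for $u\perp e$,

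$$
A(u)=G+E,\qquad \|S^{-1/2}GS^{-1/2}\|\lesssim\delta_1^{-1/2}|u|,\qquad \|E\|_F\lesssim\chi|u|. \tag{15}
$$

Let $\Pi$ be the spectral projector of $S$ for $[0,t]$, and let $L=S^{-1}\Pi^\perp$. For $N\in\mathcal S^n$, put

$$
\operatorname{res}(N)=\max\{A(u)\bullet N:\ u\perp e,\ |u|=1\}.
$$

This vanishes when $N$ is primal feasible.

**Lemma 3.** *Every $N\in\mathcal S^n$ satisfies*

$$
\chi\|N\|_F\lesssim\operatorname{res}(N)+\|S^{1/2}N\|_*. \tag{16}
$$

*If $N=\Pi N\Pi$, then*

$$
\chi\|N\|_F\lesssim\operatorname{res}(N)+t^{1/4}\|S^{1/2}N\|_*, \tag{17}
$$

*and, for $V\in\{\Pi^\perp,L\}$ and $u,w\perp e$,*

$$
\big|\operatorname{tr}(A(u)VA(w)N)-u^Tw\operatorname{tr}N\big|\lesssim|u||w|\big(\sqrt t\,\|N\|_*+t^{-1}\chi\|N\|_F\big). \tag{18}
$$

**Proof:** Keep $S$ fixed, and replace $A(u)$ by $\tilde A(u)$ for $u\perp e$. This changes $\operatorname{res}(N)$ by $\tilde O(\delta^{3/4}\|S^{1/2}N\|_*)$. It changes the left side of (18) by $\tilde O(t^{-1}\delta^{5/4}|u||w|\|N\|_*)$. Both changes are harmless. Conditionally on $b$ and $B$, an orthonormal basis of $e^\perp$ now gives $m-1$ independent GOE matrices.

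Work in an eigenbasis of $S$, with eigenvalues $s_1\le s_2\le\cdots$. Restrict to indices with $s_i\le s$, where $s=5$ for (16) and $s=t$ for (17). For a GOE matrix $G$, define a lower triangular $J$ by $J_{ij}=2G_{ij}/\sqrt{s_i}$ for $i>j$, and $J_{ii}=G_{ii}/\sqrt{s_i}$. Then

$$
G\bullet N=\operatorname{tr}(J^TS^{1/2}N)\le\|J\|\,\|S^{1/2}N\|_*.
$$

The variances in row $i$ of $J$ sum to at most $4i/(ns_i)\lesssim\sqrt s$. Those in a column sum to at most $(4/n)\sum_i1/s_i\lesssim\sqrt s$. By (G3), $\omega=\mathbb E\|J\|\lesssim s^{1/4}$.

Consider the matrices with $\|N\|_F=1$ and $\omega\|S^{1/2}N\|_*\le\chi/2$. By (G4), all of them have $\operatorname{res}(N)\ge\chi/2$. For other matrices of unit norm, the required inequality is immediate. This proves (16) and (17).

For (18), let $d=\operatorname{rank}\Pi\lesssim nt^{3/2}$. By Lemma 2, both choices of $V$ satisfy

$$
\operatorname{tr}V=n+\tilde O(n\sqrt t),\qquad \|V\|_F\lesssim\sqrt n\,t^{-1/4},\qquad \|V\|\le1/t.
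$$

By (G5), with probability at least $1/2$, a GOE matrix satisfies $\|G\|\le3$ and $\|\Pi GVG\Pi-\Pi\|\lesssim\sqrt t$. By (G2), each $\tilde A(u)$ with unit $u\perp e$ is within Frobenius distance $\tilde O(\chi)$ of such a matrix. This perturbation changes $GVG$ by $\tilde O(\chi/t)$ in Frobenius norm. We obtain (18) for $u=w$, and polarization gives the general case. □

## 4 A Single Step near the Boundary

Throughout this section, $(X,y,Z)\in\mathcal N(\gamma)$ and $\mu\le t^3$. We have $\operatorname{tr}X=ne^Ty+n\mu$, and weak duality gives $\operatorname{tr}X\ge n/\lambda_1(B)$. Combining these with (9), applied with $\zeta=\delta^{5/7}\le t^3$, yields

$$
e^Ty,\ |y|,\ \frac{\operatorname{tr}X}{n}=\tfrac12+\tilde O(t^3),\qquad \phi(y)^2\lesssim t^3,\qquad S\bullet X\lesssim nt^3. \tag{19}
$$

Now let $\zeta$ be any admissible value, and define

$$
W=Z^{1/2}XZ^{1/2},\qquad M=PXP,\qquad D=R^{1/2}(W-\mu I)R^{1/2}.
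$$

The matrix $M$ is the part of $X$ at the spectral edge of $Z$, and $D$ measures the deviation from centrality in the bulk. Since $\gamma\mu Z^{-1}\preceq X\preceq\gamma^{-1}\mu Z^{-1}$,

$$
\|WZ^{-1/2}\|_F\lesssim\sqrt{\mu n},\qquad 0\le\operatorname{tr}(X-M)\lesssim\mu n,\qquad Z\bullet M\lesssim\mu\operatorname{rank}P. \tag{20}
$$

In particular, $\operatorname{tr}M=(1/2+o(1))n$.

Call $Q\in\mathcal S^n$ *negligible* at this point if $|\operatorname{tr}Q|\lesssim n\mu\sqrt\zeta$ and

$$
|A(v)\bullet Q|\lesssim n\sqrt\mu\,\zeta^{3/4}\qquad\text{whenever } |v|\le2,\ \ |v^Ty|\lesssim\zeta^{1/4}.
$$

Split $v$ along and orthogonally to $y$, and use $A(y)=I-Z$, (10) and (13). This shows that

$$
R^{1/2}ER^{1/2}\ \text{ is negligible if }\ \|E\|_F\lesssim\mu\sqrt n\,\zeta^{3/4}. \tag{21}
$$

**Lemma 4.** *The matrix $X-M-\mu R-D$ is negligible. Moreover, $M\bullet A(v)^2\ge n|v|^2/8$ for all $v\in\mathbb R^m$.*

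**Proof:** Let $J=P^\perp Z^{-1/2}R^{-1/2}$. Comparison of eigenvalues gives $\|J\|\le\sqrt2$ and $\|J-I\|_F\le2\zeta\|R\|_F\lesssim\sqrt n\,\zeta^{3/4}$. Thus

$$
P^\perp XP^\perp-\mu R-D=R^{1/2}(JWJ-W)R^{1/2}
$$

is negligible by (21). The cross term $P^\perp XP+PXP^\perp$ is orthogonal to $I$ and to $A(y)$. For unit $v\perp y$, (13) and (20) give

$$
|\operatorname{tr}(A(v)P^\perp XP)|\le\|PA(v)R^{1/2}\|_F\,\|JWZ^{-1/2}\|_F\lesssim n\sqrt\mu\,\zeta^{3/4}.
$$

This proves the first assertion.

For any orthogonal projector $U$, we have $\|X-UXU\|_*\le2(\operatorname{tr}X\,\operatorname{tr}U^\perp X)^{1/2}$. By (19) and (20), the matrices $X$, $M$ and $\Pi X\Pi$ are therefore within nuclear distance $\tilde O(nt)$ of each other. By (16) and feasibility,

$$
\chi\|X\|_F\lesssim\big((S\bullet X)\operatorname{tr}X\big)^{1/2}\lesssim nt^{3/2}.
$$

Since $\Pi^\perp B\Pi=0$, (18) gives

$$
\Pi X\Pi\bullet A(v)^2\ge\operatorname{tr}\big(A(v')\Pi^\perp A(v')\,\Pi X\Pi\big)\ge n|v'|^2/3.
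$$

Also $X\bullet A(v)^2\ge(X\bullet A(v))^2/\operatorname{tr}X\ge n(e^Tv)^2$. Adding these inequalities yields $2M\bullet A(v)^2\ge n|v|^2(1/3-\tilde O(t))$. □

Now consider one step of a run, from this point to $(X^+,y^+,Z^+)$. Assume $\mu^+\ge\sigma_0\mu$, as holds under either (C1) or (C2). Put

$$
T=Z^{-1/2}(Z^+-Z)Z^{-1/2}.
$$

**Lemma 5.** *We have $\|T\|\lesssim1$, $\|(I+T)^{-1}\|\lesssim1$, and*

$$
|y^+-y|\lesssim\sqrt\mu\,\zeta^{3/4},\qquad \|T\|_F\lesssim\sqrt n\,\zeta^{3/4}. \tag{22}
$$

**Proof:** The midpoint of the step lies in $\mathcal N(\gamma)$. Its primal matrix dominates $X/2$ and $X^+/2$, and its slack dominates $Z/2$ and $Z^+/2$. Hence $\lambda_1(XZ^+)$ and $\lambda_1(X^+Z)$ are at most $4\mu/\gamma$. The lower inequality in (2) then gives $Z^+\preceq4\gamma^{-2}Z$ and $Z\preceq4\gamma^{-2}\sigma_0^{-1}Z^+$. This proves the two spectral bounds.

Let $v=y^+-y$ and $p=\operatorname{rank}P\ge1$. We have

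$$
A(v)^2=Z^{1/2}TZTZ^{1/2}\preceq\|Z\|\,\|T\|^2Z.
$$

Lemma 4 and (20) give $n|v|^2\lesssim\mu p$. With (10), this is the first bound in (22).

Write $v=ay+w$, with $w\perp y$. Then $P\bullet A(y)\ge p/2$ and $|P\bullet A(v)|\le\|T\|\zeta p$. By (14),

$$
|P\bullet A(w)|\lesssim(\chi\sqrt p+\sqrt\zeta\,p)\sqrt{p/n}\lesssim\zeta p.
$$

Consequently $|a|\lesssim\zeta$. Finally,

$$
\|T\|_F\le2\sqrt p\,\|T\|+2\|R^{1/2}A(v)R^{1/2}\|_F
\lesssim\sqrt p+|a|\,\|R\|_F+\sqrt n\,|w|\lesssim\sqrt n\,\zeta^{3/4}.\qquad\square
$$

The next lemma shows that a step reduces the bulk deviation from centrality by the factor $1-\alpha$, up to a negligible error, whatever the choice of $\Theta$.

**Lemma 6.** *Define $D^+$ at the new point with the same $\zeta$. Then $D^+-(1-\alpha)D$ is negligible at the old point.*

**Proof:** Put

$$
\Xi=Z^{1/2}X^+Z^{1/2}-(1-\alpha)W-\alpha\sigma\mu I,\qquad U=Z^{-1/2}\Theta^T\Theta Z^{-1/2}.
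$$

Equation (3) becomes $U(\Xi+WT)+(\Xi+WT)^TU=0$. In an eigenbasis of $U\succ0$, the entry $-\Xi_{ij}$ is a convex combination of $(WT)_{ij}$ and $(WT)_{ji}$. Hence $\|\Xi\|_F\lesssim\mu\|T\|_F$.

For positive definite $U_1,U_2$,

$$
\|U_2^{1/2}U_1^{-1/2}-I\|_F^2\le\operatorname{tr}(U_1^{-1}U_2+U_2^{-1}U_1-2I). \tag{23}
$$

To see this, expand both sides over pairs of eigenvectors of $U_1$ and $U_2$, and use $|x-1|\le|x-1/x|$ for $x>0$. For the pair $Z,Z^+$, the right side is $\operatorname{tr}T^2(I+T)^{-1}$. Adding $\zeta I$ to both matrices preserves their comparability and does not increase $\|T\|_F$. Therefore

$$
J_1=(Z^+)^{1/2}Z^{-1/2},\qquad J_2=R^{-1/2}(R^+)^{1/2}
$$

satisfy $\|J_i\|\lesssim1$ and $\|J_i-I\|_F\lesssim\|T\|_F$.

We have $W^+=J_1Z^{1/2}X^+Z^{1/2}J_1^T$ and $\|Z^{1/2}X^+Z^{1/2}\|\lesssim\mu$. By (4),

$$
\|W^+-\mu^+I-(1-\alpha)(W-\mu I)\|_F\lesssim\mu\|T\|_F.
$$

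Since $D^+=R^{1/2}J_2(W^+-\mu^+I)J_2^TR^{1/2}$, it follows that $D^+-(1-\alpha)D=R^{1/2}ER^{1/2}$ with $\|E\|_F\lesssim\mu\|T\|_F$. Apply (21) and (22). □

## 5 Nondegeneracy near the Solution

Dual nondegeneracy, as used in [AHO96], says that the constraints detect every nonzero matrix supported on the null space of the optimal $Z$. We need a quantitative variant. It uses only the constraints $A(v)$ with $v\perp y$, and it allows edge matrices from several nearby points to be combined.

**Lemma 7.** *Let $(X_j,y_j,Z_j)$, $j=1,2,3$, be points of $\mathcal N(\gamma)$ with $\mu_j\le t^3$ and a common admissible $\zeta\lesssim\delta$. Let $N=\sum_jc_jM_j$ with $|c_j|\le2$, and put $\ell=\chi\|N\|_F$. Suppose that, for some $\rho>0$,*

$$
\operatorname{res}(M_j)\lesssim n\sqrt\delta,\qquad |y_i-y_j|\lesssim\rho,\qquad \sqrt{\mu_j}\,\delta^{3/4}\le\rho,\qquad n\rho\lesssim t^4\ell. \tag{24}
$$

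*Then there is $v\perp y_3$ with $|v|\le2$ and $\ell\lesssim A(v)\bullet N$.*

**Proof:** Since $N$ has rank $\tilde O(r)$, we have $\sqrt\delta\,\|N\|_*\lesssim\ell$. Put $\tau_j=1/e^Ty_j$, $h_j=\tau_jy_j'$ and $\eta_j=\lambda_1(B)+\delta_1-\tau_j$. Then

$$
S=\tau_jZ_j+A(h_j)+\eta_jI. \tag{25}
$$

By (8) and (9), $|h_j|\lesssim\sqrt\delta$ and $\eta_j\lesssim\delta_1$. Also $|h_i-h_j|\lesssim\rho$.

*The individual points.* The inner product of (25) with $M_j$ gives $0\le S\bullet M_j=\eta_j\operatorname{tr}M_j+\tilde O(n\delta)$. Thus $|\eta_j|\lesssim\delta_1$ and $S\bullet M_j\lesssim n\delta_1$. The inner product with $P_j$, together with (15), gives

$$
S\bullet P_j\lesssim\delta_1r+t^{1/8}S\bullet P_j+\chi\sqrt{\delta r},
$$

so $S\bullet P_j\lesssim\delta_1r$. From (16) and (15), respectively, we now obtain

$$
\|M_j\|_F\lesssim t^{-1/8}n/\sqrt r,\qquad \|S^{-1/2}A(u)P_j\|_F\lesssim\sqrt r\,|u|\quad(u\perp e). \tag{26}
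$$

Subtract two instances of (25), and use $Z_j\bullet M_i\ge0$ and (20). The result is

$$
(\eta_j-\eta_i)\operatorname{tr}M_i\le\tau_iZ_i\bullet M_i+A(h_i-h_j)\bullet M_i\lesssim\mu_ir+n\sqrt\delta\,\rho\lesssim n\sqrt\delta\,\rho.
$$

By symmetry, $|\eta_i-\eta_j|\lesssim\sqrt\delta\,\rho$.

*An equation for $N$.* Let $H=A(h_3)$ and $\eta=\eta_3$. By (25),

$$
SN=(H+\eta I)N+F,\qquad F=\sum_jc_j\big(\tau_jZ_j+A(h_j-h_3)+(\eta_j-\eta)I\big)M_j. \tag{27}
$$

The three kinds of terms in $S^{-1/2}F$ satisfy

$$
\begin{aligned}
\|S^{-1/2}Z_jM_j\|_*&\le\delta_1^{-1/2}\|P_jZ_j^{1/2}\|_F\|W_jZ_j^{-1/2}\|_F\lesssim\sqrt{r\mu_jn}\le n\rho,\\
\|S^{-1/2}A(h_j-h_3)M_j\|_*&\lesssim\sqrt r\,\rho\,\|M_j\|_F\lesssim t^{-1/8}n\rho,\\
|\eta_j-\eta|\,\|S^{-1/2}M_j\|_*&\lesssim n\rho.
\end{aligned}
$$

Hence $\|F\|_*\lesssim\|S^{-1/2}F\|_*\lesssim t^3\ell$. Multiply (27) by $S^{-1/2}$ and split $H$ by (15). This gives

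$$
\|S^{1/2}N\|_*\lesssim t^{1/8}\|S^{1/2}N\|_*+\chi\|N\|_F+\sqrt{\delta_1}\,\|N\|_*+t^3\ell,
$$

and therefore

$$
\|S^{1/2}N\|_*\lesssim t^{-1/8}\ell. \tag{28}
$$

*The part outside the range of $\Pi$.* Let $N_0=\Pi N\Pi$. By (27),

$$
\Pi^\perp N=L(H+\eta I)N+LF,
$$

where $\|L\|\le1/t$ and $\|H+\eta I\|\lesssim\sqrt\delta\le t^{20}$. It follows that $\|N-N_0\|_*\lesssim\ell/t$ and $\|N-N_0\|_F\lesssim t\|N\|_F$. Substitute the first of these bounds into the same identity, and note that $LN_0=0$. We get $\|\Pi^\perp N-LHN_0\|_*\lesssim t\ell$, and hence

$$
\|N-N_0-LHN_0-N_0HL\|_*\lesssim t\ell. \tag{29}
$$

*Choice of $v$.* By (17) and (28), $\ell\lesssim\operatorname{res}(N_0)+t^{1/8}\ell$. Some unit vector $u\perp e$ thus satisfies $\ell\lesssim A(u)\bullet N_0$. By (29) and (18),

$$
A(u)\bullet N=A(u)\bullet N_0+2u^Th_3\operatorname{tr}N_0+\tilde O(\sqrt t\,\ell).
$$

Equation (27) gives $|\operatorname{tr}SN|\lesssim\ell$, so $B\bullet N=2\operatorname{tr}N_0+\tilde O(\ell/t)$. Take $v=u-(u^Th_3)e$, which is orthogonal to $y_3$. The terms containing $\operatorname{tr}N_0$ cancel, and

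$$
A(v)\bullet N=A(u)\bullet N_0+\tilde O(\sqrt t\,\ell).\qquad\square
$$

## 6 Proof of the Lower Bound

**Proof of Theorem 1:** The right side of (5) equals $t^6\delta^{-1/4}r^{-(1-\theta)/4}$. Suppose that $n$ is large and that a run as in the theorem has

$$
K\le t^6\delta^{-1/4}r^{-(1-\theta)/4}. \tag{30}
$$

*Four iterates.* Put $\mu_*=t^4r^{-(1-\theta)/2}$ and $q=4^{-1/\sigma_0}$. Note that $q<\min\{\sigma_0,1/4\}$. Let $k_0,k_1,k_2,k_3$ be the first indices at which $\mu_k$ is at most

$$
t^3,\qquad \mu_*,\qquad q\mu_{k_1},\qquad q\mu_{k_2},
$$

respectively. The relative gap is $(2+o(1))\mu_k$, we have $\mu_{k+1}\ge\sigma_0\mu_k$, and $\mu_*n^{1/4}\to\infty$. Hence these indices exist, and each $\mu_{k_i}$ is at least $\sigma_0$ times its threshold.

Let $\pi(i,j)=\prod_{i\le k<j}(1-\alpha_k)$. We claim that

$$
\pi(k_0,j)=o(r^{-1/2})\quad(j\ge k_1),\qquad \pi(k_i,k_{i+1})\le\frac{\mu_{k_{i+1}}}{4\mu_{k_i}}\quad(i=1,2). \tag{31}
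$$

Under (C1), (4) gives $\mu_{k+1}/\mu_k\ge(1-\alpha_k)^{1-\sigma_0}$. Thus $\pi(i,j)\le(\mu_j/\mu_i)^{1/(1-\sigma_0)}$, which implies (31). Under (C2), each of these products covers at least two steps and is zero.

*Summing the steps.* Put

$$
\bar\phi=\max\Big\{\sqrt\delta,\ \max_{k\ge k_0}\phi(y_k)\Big\},\qquad \zeta=\delta^{5/7}\bar\phi^{\,4/7},\qquad \rho_i=K\sqrt{\mu_i}\,\zeta^{3/4}.
$$

This $\zeta$ is admissible at every iterate with $k\ge k_0$, and we use it at all of them. From (30), $\bar\phi\ge\sqrt\delta$ and $\zeta\le\delta^{5/7}$, we get, for $i\ge k_0$,

$$
\rho_i\le t^6\bar\phi,\qquad \rho_i\le\zeta^{1/4},\qquad K\sqrt\zeta\le\sqrt t.
$$

By Lemma 5, the points $y_i,\dots,y_K$ are within distance $\tilde O(\rho_i)$ of each other.

Let $k_0\le i\le j\le K$ and $\pi=\pi(i,j)$. By Lemmas 4 and 6,

$$
(X_j-M_j-\mu_jR_j)-\pi(X_i-M_i-\mu_iR_i)
$$

is a sum of at most $K+2$ matrices, each negligible at one of the iterates $i,\dots,j$.

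Suppose that $|v|\le2$ and that $v$ is orthogonal to one of $y_i,\dots,y_K$. Then $|v^Ty_k|\lesssim\rho_i\le\zeta^{1/4}$ for all $k\ge i$. By (10) and (13), $|A(v)\bullet R_k|\lesssim n(\zeta+\rho_i)$. Feasibility gives $A(v)\bullet X_k=ne^Tv$. Therefore

$$
A(v)\bullet(M_j-\pi M_i)=(1-\pi)\,n\,e^Tv+\tilde O(n\rho_i). \tag{32}
$$

Taking traces instead, and using (11) and $\operatorname{tr}X_k=ne^Ty_k+n\mu_k$, we find

$$
\operatorname{tr}(M_j-\pi M_i)=(1-\pi)\,n\,e^Ty_K-n(\mu_j-\pi\mu_i)+\tilde O(n\rho_i+n\mu_i\sqrt t). \tag{33}
$$

*Location of the dual iterates.* We show that $\bar\phi\lesssim\sqrt\delta$. Let $j\ge k_1$, and let $v\perp y_j$ be a unit vector. Splitting $v$ along and orthogonally to $y_{k_0}$, and using (14), gives

$$
|A(v)\bullet M_{k_0}|\lesssim n(\chi+\sqrt\zeta+\rho_{k_0}).
$$

By (31), $\pi=\pi(k_0,j)$ satisfies $\pi=o(1)$ and $\pi\chi\le\sqrt\delta$. Thus (32) yields

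$$
A(v)\bullet M_j=(1-\pi)\,n\,e^Tv+\tilde O\big(n\sqrt\zeta+nt^6\bar\phi\big). \tag{34}
$$

Write $\phi=\phi(y_j)$ and $\hat y=y_j/|y_j|$. Choose $v$ so that $e=\sqrt{1-\phi^2}\,\hat y+\phi v$. Then $e^Tv=\phi$. By Lemma 1 and (9),

$$
B\bullet M_j\le2\operatorname{tr}M_j+\tilde O(n\delta),\qquad
A(\hat y)\bullet M_j\ge\frac{1-\zeta}{|y_j|}\operatorname{tr}M_j\ge2\operatorname{tr}M_j-\tilde O(n\zeta).
$$

Since $\phi=o(1)$ and $\operatorname{tr}M_j=(1/2+o(1))n$, these inequalities give

$$
\phi\,A(v)\bullet M_j\le\big(\tfrac12+o(1)\big)n\phi^2+\tilde O(n\zeta).
$$

Comparison with (34) shows that $\phi^2\lesssim\zeta+\phi(\sqrt\zeta+t^6\bar\phi)$, so $\phi\lesssim\sqrt\zeta+t^6\bar\phi$.

Every $\phi(y_k)$ with $k\ge k_0$ differs from $\phi$ by $\tilde O(t^6\bar\phi)$. Hence $\bar\phi\lesssim\sqrt\zeta=\delta^{5/14}\bar\phi^{\,2/7}$. We conclude that

$$
\bar\phi\lesssim\sqrt\delta,\qquad \zeta\lesssim\delta.
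$$

For $j\ge k_1$, (34) now gives $|A(v)\bullet M_j|\lesssim n\sqrt\delta$ for every unit $v\perp y_j$. A unit vector orthogonal to $e$ has a component of size at most $\phi(y_j)$ along $y_j$. Therefore $\operatorname{res}(M_j)\lesssim n\sqrt\delta$.

*The contradiction.* For $i=1,2$, put $\pi_i=\pi(k_i,k_{i+1})$ and

$$
N_i=\frac{M_{k_{i+1}}-\pi_iM_{k_i}}{1-\pi_i},\qquad \nu_i=\frac{\mu_{k_{i+1}}-\pi_i\mu_{k_i}}{1-\pi_i}.
$$

By (31), $\nu_1\ge3\mu_{k_2}/4$, whereas $\nu_2\le\mu_{k_3}\le\mu_{k_2}/4$. Thus $\nu_1-\nu_2$ is at least a positive constant times $\mu_*$.

Let $N=N_1-N_2$ and $\rho=K\sqrt{\mu_*}\,\delta^{3/4}$. Then $\rho_{k_1}\lesssim\rho$, and (30) gives $\rho\le t^4\mu_*\sqrt\delta$. By (33),

$$
\operatorname{tr}N=-n(\nu_1-\nu_2)+o(n\mu_*).
$$

The rank of $N$ is $\tilde O(r)$, so $\ell=\chi\|N\|_F$ satisfies $n\mu_*\sqrt\delta\lesssim\ell$. In particular, $\ell>0$ and $n\rho\lesssim t^4\ell$.

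All hypotheses of Lemma 7 now hold at the iterates $k_1,k_2,k_3$. The lemma supplies $v\perp y_{k_3}$ with $|v|\le2$ and $\ell\lesssim A(v)\bullet N$. Applying (32) to $N_1$ and $N_2$ gives $|A(v)\bullet N|\lesssim n\rho$. Hence $\ell\lesssim t^4\ell$, which is impossible for large $n$. □

The instances are not badly scaled on the dual side. By Lemmas 1 and 2, the dual feasible set lies in the unit ball and contains a ball of radius $n^{-o(1)}$ about the origin. The delay also occurs at modest accuracy: when $m=\lceil n^{1/3}\rceil$, the four iterates in the proof have relative gap at least a constant times $t^4$.

Theorem 1 is asymptotic and its exponents are small, so it is compatible with nearly constant counts at the sizes tested in [AHO96]. It does not cover those codes exactly, since they allow infeasible iterates, unequal steplengths and Mehrotra's second-order correction, and they enforce no neighborhood. We leave open whether any of these features removes the polynomial growth, and whether the exponents in (5) are sharp.

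## Appendix. Gaussian Matrices

The following results are standard. Here $G$ is a GOE matrix.

**(G1) Rigidity** [EYY12]. There is a sequence $\omega_n=n^{o(1)}$ such that $\max_i|\lambda_i(G)-x_i|\le\omega_nn^{-2/3}$, except with probability $O(n^{-c})$ for every fixed $c$.

**(G2) Isoperimetry** [Led01]. If a closed set $\mathcal K\subset\mathcal S^n$ has GOE measure at least $1/2$, then the Frobenius distance from $G$ to $\mathcal K$ exceeds $s$ with probability at most $e^{-ns^2/4}$. Taking $s=\chi\log n$ permits a union bound over $n^{O(m)}$ pairs $(G,\mathcal K)$, provided that each $G$ is independent of its $\mathcal K$. This use of a net follows Milman's proof of Dvoretzky's theorem.

**(G3) Spectral norms** [Tro15]. Let a matrix of order at most $n$ have independent centered Gaussian entries, possibly subject to symmetry. If the variances in each row and each column sum to at most $s^2$, its expected spectral norm is $O(s\sqrt{\log n})$.

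**(G4) Gordon's inequality** [Gor88]. Let $G_1,\dots,G_k$ be independent GOE matrices, and let $\mathcal T$ be a nonempty closed set of symmetric matrices of unit Frobenius norm. With probability at least $1-e^{-s^2/2}$,

$$
\min_{N\in\mathcal T}\Big(\sum_i(G_i\bullet N)^2\Big)^{1/2}\ge\sqrt{\frac2n}\Big(\frac k{\sqrt{k+1}}-s\Big)-\mathbb E\max_{N\in\mathcal T}G\bullet N.
$$

**(G5) Quadratic forms.** Let $\Pi$ be a fixed orthogonal projector of rank $d\ge1$, and let $V\succeq0$ be fixed with $V\Pi=0$. For an absolute constant $C$, with probability at least $3/4$,

$$
\Big\|\Pi GVG\Pi-\frac{\operatorname{tr}V}{n}\,\Pi\Big\|\le\frac Cn\big(\sqrt d\,\|V\|_F+d\,\|V\|\big).
$$

This is Bernstein's inequality for weighted sums of squared Gaussians, applied on a $1/4$-net of the unit sphere in the range of $\Pi$; see [Ver18].
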